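# Tight Sample Bounds for Learning Fourier-Sparse Signals with Outliers and No Frequency Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a sum of $k$ complex sinusoids from its values at random times in a window of length $N$. Two difficulties are present together. The unknown frequencies may be arbitrarily close to each other, and each sample is handed to an adversary with probability up to $1/2-\gamma$. Earlier efficient methods that withstand a constant outlier rate need the frequencies to lie on a grid or to be incoherent. We show that one convex program recovers every such signal from $O(k^2\gamma^{-2}\log^2(2k)\log^2N)$ samples, with no condition on its frequencies or amplitudes. Recovery is exact when the honest samples are exact, and stable otherwise. We also show that, up to logarithmic factors, no stable estimator can use fewer samples. The main tool is a new nuclear-norm inequality that limits how much of a space of sinusoids can concentrate near an end of the window.

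## 1. Introduction

Learning a signal with few frequencies is a basic problem in learning theory, signal processing, and system identification. Real frequencies seldom lie on a grid, and nearby ones can cancel almost completely. The problem is harder still when some measurements are replaced by arbitrary values. Each difficulty has its own theory, but the guarantees developed for one do not cover the other.

We consider the two together. The unknown signal is
$$f(t)=\sum_{l=1}^k c_le^{i\omega_lt},\qquad t=0,\dots,N-1,$$
where the amplitudes $c_l\in\mathbb C$ and the frequencies $\omega_l\in\mathbb R$ are unrestricted. The learner sees $f$ at random times. As in the Massart noise model, each sample is corrupted independently with probability below $1/2$, and an adversary chooses the corrupted values. Can $f$ be learned in polynomial time, and from how many samples? Existing approaches fall into three groups: *robust regression*, *gap-free interpolation*, and *convex spectral estimation*.

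In robust regression, Arora and Khot [1] studied the fitting of polynomials to data with outliers. Kane, Karmalkar, and Price [12] reached every outlier rate below $1/2$, and showed that $\Theta(k^2)$ uniform samples are needed and suffice for degree $k$. Polynomials are the limit in which all frequencies merge at a known point, so that problem is linear. Chen and De [5] handled unknown frequencies at every rate below $1/2$. Their algorithm runs in time polylogarithmic in the bandwidth, but it chooses its queries and needs the frequencies to lie on an integer grid.

Gap-free interpolation began with Chen, Kane, Price, and Song [6] and was refined in [19, 2]. These algorithms accept arbitrary frequencies. They too choose their sample times, and their error scales with the energy of the noise, which outliers make unbounded. The error-correcting version of Prony's method in [8] needs clean runs of $2k$ consecutive samples. At a constant outlier rate, such runs are exponentially rare.

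In convex spectral estimation, atomic-norm minimization needs a number of random samples nearly linear in $k$, provided the frequencies are separated and the phases are random [20]. Under similar assumptions, it tolerates an outlier fraction of order $1/\log^2N$ [10].

Closest to our work is the method of Chen and Chi [7], which combines an $\ell_1$ loss with the nuclear norm of a Hankel matrix. It is exact with $O(\mu^2k^2\log^3N)$ samples at a small constant outlier rate. Their incoherence parameter $\mu$ is the inverse of the least eigenvalue of a Gram matrix of the sinusoids, and it diverges when two frequencies approach each other. Xu et al. [22] gave evidence that Hankel methods need no separation, but their general guarantee has no outliers and applies when few entries are missing. A separation-free guarantee is also known for Gaussian projections in place of time samples [3].

**Key contributions:** We determine the sample complexity of the problem up to logarithmic factors, and attain it in polynomial time. A reweighted form of the Chen–Chi program needs $\widetilde O(k^2/\gamma^2)$ samples at outlier rate $1/2-\gamma$, uniformly over all frequencies and amplitudes. A matching lower bound already holds for polynomials. Thus, under uniform sampling, not knowing the frequencies costs only logarithmic factors in the worst case. To our knowledge, this is the first polynomial-time guarantee for arbitrary frequencies at every outlier rate below $1/2$. The central step is Lemma 3.5, which replaces incoherence by an inequality valid for every set of frequencies. Section 4 treats outliers at worst-case locations and the outputs of general linear systems.

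## 2. Setup and Main Result

We describe the observation model and the estimator, and then state the two bounds.

**Goal and Setup:** Let $n\ge2$ and $N=2n-1$. Signals are vectors in $\mathbb C^N$ indexed by $t=0,\dots,N-1$. We make two assumptions.

$\mathcal A_1$. ***Signal***: $f$ belongs to $\mathcal F_k$, the set of signals $\sum_{l=1}^kc_le^{i\omega_lt}$ with $c_l\in\mathbb C$ and $\omega_l\in\mathbb R$.

$\mathcal A_2$. ***Samples***: There are $p\in(0,1]$, $\gamma\in(0,1/2]$, and rates $\rho_t\le1/2-\gamma$. Each time $t$ independently receives a label $\xi_t$. It is honest ($\xi_t=1$) with probability $p(1-\rho_t)$, adversarial ($\xi_t=-1$) with probability $p\rho_t$, and unobserved ($\xi_t=0$) otherwise.

Let $\Omega$ be the set of observed times and $\mathcal H$ the set of honest ones. The expected number of samples is $m:=pN$. The learner sees $\Omega$ and the values $(y(t))_{t\in\Omega}$, but not $\mathcal H$. The values may be chosen with full knowledge of $f$ and of the labels.

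For $g\in\mathbb C^N$, let $H(g):=(g(r+s))_{0\le r,s<n}$ be its Hankel matrix. The entry $g(t)$ appears in it $w_t:=\min\{t+1,N-t\}$ times. Put $W:=\sum_t\sqrt{w_t}$, so that $n^{3/2}\le W\le N\sqrt n$. We measure the error and the honest noise by
$$\|g\|_w:=\frac1W\sum_t\sqrt{w_t}\,|g(t)|,\qquad \varepsilon:=\frac1{pW}\sum_{t\in\mathcal H}\sqrt{w_t}\,|y(t)-f(t)|.$$
Thus $\|\cdot\|_w$ is a weighted mean absolute value. On the middle half of the window, its weights are within a constant factor of uniform.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ denote the operator, Frobenius, and nuclear norms. The symbol $\lesssim$ hides an absolute constant. Given $\delta\in(0,1)$, we write $L:=\ln(2n/\delta)$.

**Algorithm:** The estimator needs no knowledge of $k$, $\gamma$, or $\varepsilon$.

> **Algorithm 1** (Weighted robust Hankel regression)
>
> 1. Set $a_t:=\sqrt{w_t}$ if $w_t\ge1/p$, and $a_t:=0$ otherwise.
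> 2. Set $\lambda:=420\sqrt p\,L$.
> 3. Return a minimizer $\hat f$ over $\mathbb C^N$ of
> $$F(g):=\sum_{t\in\Omega}a_t|g(t)-y(t)|+\lambda\|H(g)\|_*.$$

**Main result:**

**Theorem 2.1.** *There are absolute constants $C,c>0$ for which the following claims hold under $\mathcal A_2$.*

1. *(Upper bound) Suppose that*
$$m\ge\frac{C\,k^2\ln^2(2k)\,L^2}{\gamma^2}.\tag{1}$$
*Then, with probability at least $1-\delta$ over the labels, Algorithm 1 satisfies*
$$\|\hat f-f\|_w\le\frac{2\varepsilon}{\gamma}$$
*simultaneously for all $f\in\mathcal F_k$ and all $y$. In particular, $\hat f=f$ whenever the honest samples are exact.*

2. *(Lower bound) Let $k\ge2$, $\gamma\le1/4$, $\rho_t\equiv1/2-\gamma$, and $M:=m\gamma^2$. For every estimator $\hat f$, there are a signal $f\in\mathcal F_k$ and a rule for choosing $y$, with $|y-f|\le1$ on $\mathcal H$, such that*
$$\|\hat f-f\|_w\ge c\,M^{-3/2}\exp\Big(\frac{k-1}{12\sqrt M}\Big)$$
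*with probability at least $1/7$.*

*Remark 2.2.* ***(On the number of samples)***: If $|y-f|\le1$ on $\mathcal H$, a Chernoff bound gives $\varepsilon\le2$ with probability at least $1-e^{-m/6}$. Statement 1 then bounds the error by $4/\gamma$. By Statement 2, guaranteeing error at most $K\ge1$ with probability above $6/7$ requires
$$m\gtrsim\frac{k^2}{\gamma^2\ln^2(2kK)}.$$
Hence (1) is optimal up to logarithmic factors, even among estimators that may amplify the noise polynomially. The lower bound concerns stable recovery. It makes no claim about estimators that work only on noiseless honest samples.

*Remark 2.3.* ***(On the factor $1/\gamma$)***: Let $f$ be the constant $0$ or the constant $1$, and let $\rho_t\equiv1/2-\gamma$. Let adversarial samples always show the wrong constant, and let honest ones do so with probability $\gamma/(1/2+\gamma)$. The data are then fair coin flips under both signals, while $\mathbb E\varepsilon=\gamma$. For one of the two signals, any estimator therefore has error at least $\varepsilon/(8\gamma)$ with probability at least $1/4$. At $\gamma=0$, the same example rules out recovery altogether.

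*Remark 2.4.* ***(Computation)***: Step 3 is a semidefinite program of size polynomial in $N$. Solving it to additive accuracy $\Delta$ adds at most $\Delta/(\gamma pW)$ to the error; see (3). When $\varepsilon=0$, Prony's method applied to $\hat f$ returns the frequencies and amplitudes. A learner who can choose its queries may take $p=1$ on a window of length $\widetilde O(k^2/\gamma^2)$. The size of the program then does not depend on the length of the full signal.

## 3. Proof of Main Result

Subsection 3.1 proves the upper bound, and Subsection 3.2 proves the lower bound.

### 3.1. Upper Bound

We begin with a growth inequality for $F$ that holds over a range of penalties. Let $C_1$ be the absolute constant of Lemma 3.5, and put $\kappa:=C_1k\ln(2k)/\sqrt n$.

**Theorem 3.1.** *With probability at least $1-\delta$, the following holds. For every $\lambda$ with*
$$420\sqrt p\,L\le\lambda\le\frac{\gamma p}{3\kappa},\tag{2}$$
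*every $f\in\mathcal F_k$, every $y$, and every $g\in\mathbb C^N$,*
$$\gamma pW\|g-f\|_w+\frac\lambda2\|H(g-f)\|_*\le F(g)-F(f)+2pW\varepsilon.\tag{3}$$

Its proof occupies the rest of this subsection. We first deduce the upper bound from it.

*Proof of Statement 1 in Theorem 2.1.* The penalty in Algorithm 1 satisfies (2) as soon as $\sqrt{pn}\ge1260\,C_1k\ln(2k)L/\gamma$. Since $pn\ge m/2$, this follows from (1) for a large enough $C$. Now take $g=\hat f$ in (3) and use $F(\hat f)\le F(f)$. ∎

Theorem 3.1 rests on two lemmas, one for each term of $F$. The first says that the honest samples outweigh the adversarial ones along every direction whose Hankel matrix has small nuclear norm. We allow a diagonal scaling, which is needed only in Section 4.

**Lemma 3.2.** *Let $D=\operatorname{diag}(d_0,\dots,d_{n-1})$ have positive entries, and put $b_t:=\sum_{r+s=t}d_rd_s$. Fix weights $a_t\ge0$ and a number $\beta>0$ such that*
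$$\max_t\frac{a_t}{b_t}\le\beta,\qquad p\sum_t\frac{a_t^2}{b_t^2}\le4\beta^2L.$$
*Then, with probability at least $1-\delta$, every $h\in\mathbb C^N$ satisfies*
$$\sum_t\xi_ta_t|h(t)|\ge2\gamma p\sum_ta_t|h(t)|-205\,\beta L\,\|DH(h)D\|_*.$$

The second says that moving away from a Fourier-sparse signal raises the penalty by the nuclear norm of the move, less a small multiple of its weighted $\ell_1$ norm.

**Lemma 3.3.** *For all $f\in\mathcal F_k$ and $h\in\mathbb C^N$,*
$$\|H(f+h)\|_*-\|H(f)\|_*\ge\|H(h)\|_*-3\kappa W\|h\|_w.$$

*Remark 3.4 (Comparison to existing literature).* Decoding by $\ell_1$ minimization on a known subspace rests on a null-space condition: the honest coordinates of each vector must outweigh the corrupted ones [4, 17]. Here the subspace is unknown, and that condition is false on $\mathbb C^N$. Lemma 3.2 bounds its failure by a nuclear norm, which Lemma 3.3 supplies. The loss in Lemma 3.3 is in turn covered by the honest majority.

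Let $H_t$ be the Hankel matrix of the $t$-th unit vector. It is real and symmetric, and $\|H_t\|=1$. By duality,
$$w_t|h(t)|\le\|H(h)\|_*\quad\text{for all }t.\tag{4}$$

*Proof of Lemma 3.2.* Let $\mathcal K:=\{h:\|DH(h)D\|_*\le1\}$ and
$$Z:=\sup_{h\in\mathcal K}\Big|\sum_t(\xi_t-\mathbb E\xi_t)a_t|h(t)|\Big|.$$
Since $\mathbb E\xi_t\ge2\gamma p$, it suffices to show that $Z\le205\beta L$ with probability at least $1-\delta$.

We have $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}z)|\,d\theta$, and $\mathcal K$ is invariant under multiplication by $e^{i\theta}$. Hence $Z$ is at most $\pi/2$ times the same supremum with $|\operatorname{Re}h(t)|$ in place of $|h(t)|$.

Let $(\sigma_t)$ be independent random signs, and write $\|X\|_{(L)}:=(\mathbb E|X|^L)^{1/L}$. We apply symmetrization [14, Lemma 6.3]. Then, conditionally on the labels, we apply the contraction principle [14, Theorem 4.12] to the $1$-Lipschitz maps $x\mapsto\xi_t|x|$. Each step costs a factor of $2$ in this norm, so
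$$\|Z\|_{(L)}\le2\pi\,\Big\|\sup_{h\in\mathcal K}\Big|\sum_t\sigma_t\xi_ta_t\operatorname{Re}h(t)\Big|\Big\|_{(L)}.$$
Put $R:=\sum_t\sigma_t\xi_t(a_t/b_t)H_t$. Since
$$\sum_t\sigma_t\xi_ta_th(t)=\sum_{r,s}R_{rs}\,(DH(h)D)_{rs},$$
the last supremum is at most $\|R\|$.

The summands of $R$ are independent, centered, and symmetric. Their norms are at most $\beta$, and the sum of their second moments has norm at most $4\beta^2L$. The matrix Bernstein inequality [21, Theorem 1.4] gives
$$\mathbb P(\|R\|\ge x)\le2n\exp\Big(-\frac{x^2/2}{4\beta^2L+\beta x/3}\Big).$$
For $x\ge4\beta L$, the fraction is at least $3x/(8\beta)$, and $2n\le e^L\le e^{x/(4\beta)}$. The probability is then at most $e^{-x/(8\beta)}$.

It follows that $\|R\|$ is stochastically dominated by $4\beta L$ plus an exponential variable of mean $8\beta$. Hence $(\mathbb E\|R\|^L)^{1/L}\le12\beta L$. By Markov's inequality, $Z\le24\pi e\,\beta L\le205\beta L$ outside an event of probability $e^{-L}\le\delta$. ∎

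Lemma 3.3 needs the following inequality, which is our main technical result. Write $x_\ell(\omega):=(1,e^{i\omega},\dots,e^{i(\ell-1)\omega})^\top$.

**Lemma 3.5.** *Let $\omega_1,\dots,\omega_k\in\mathbb R$, and let $\Pi$ be the orthogonal projector onto the span of $x_n(\omega_1),\dots,x_n(\omega_k)$. Let $E$ consist of the first $\tau$ or the last $\tau$ columns of the $n\times n$ identity, where $1\le\tau\le n$. Then, for an absolute constant $C_1$,*
$$\|\Pi E\|_*\le C_1\,k\ln(2k)\sqrt{\tau/n}.$$

*Remark 3.6.* The bound is sharp up to the logarithm. If $\omega_l=2\pi l/k$ and $k$ divides $\tau$ and $n$, the left side equals $k\sqrt{\tau/n}$. The case $\tau=1$ corresponds to the known endpoint inequality $|f(0)|\lesssim k\|f\|_{L^2[0,1]}$ for sums of $k$ sinusoids [13, 9]. Applying that inequality column by column gives only $k^{3/2}\sqrt{\tau/n}$, which would lead to $k^3$ samples.

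The proof borrows two devices. Filters built from the projector onto a shift-invariant space are used in adaptive denoising [11, 15]. The seminorm in Step 2 comes from the theory of de Branges–Rovnyak spaces [18]. We derive the properties of both that we need.

*Proof of Lemma 3.5.* Reversing the coordinates turns $x_n(\omega)$ into a multiple of $x_n(-\omega)$. It therefore suffices to treat the first $\tau$ columns. The trivial bound $\|\Pi E\|_*\le\min\{k,\sqrt{k\tau}\}$ proves the claim if $\tau>n/2$ or $k\ge n/100$. So assume that $\tau\le n/2$ and $k<n/100$.

*Step 1: An annihilating polynomial.* Let $\ell:=\lfloor n/2\rfloor$, and let $\Pi'$ project $\mathbb C^\ell$ onto the span of the vectors $x_\ell(\omega_l)$. Define
$$\phi(\theta):=\frac1\ell\|\Pi'x_\ell(-\theta)\|^2.$$
This is a real trigonometric polynomial of degree less than $\ell$, and
$$0\le\phi\le1,\qquad\phi(-\omega_l)=1,\qquad\frac1{2\pi}\int_0^{2\pi}\phi=\frac{\operatorname{tr}\Pi'}{\ell}\le\frac{3k}n.\tag{5}$$
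In particular, $1-\phi$ is nonnegative and not identically zero. By the Fejér–Riesz theorem, $1-\phi(\theta)=|P(e^{i\theta})|^2$ for a polynomial $P$ of degree less than $\ell$ with no zeros in the open unit disk. Thus $P(e^{-i\omega_l})=0$ for all $l$, and $|P|\le1$ on the disk.

Put $u:=-\ln|P|\ge0$. Because $P$ has no zeros in the open disk, $u$ is the Poisson integral of its boundary values:
$$u(\varrho e^{i\alpha})=\frac1{2\pi}\int_0^{2\pi}K_\varrho(\alpha-\theta)\,u(e^{i\theta})\,d\theta,\qquad K_\varrho(\theta):=\frac{1-\varrho^2}{|1-\varrho e^{i\theta}|^2}.\tag{6}$$

*Step 2: Reduction to values of $u$.* Identify a square-summable sequence $(g_s)_{s\ge0}$ with the series $g(\zeta)=\sum_sg_s\zeta^s$. For $g\in\mathbb C^n$, we have $\langle g,x_n(\omega)\rangle=g(e^{-i\omega})$. Hence $\Pi$ annihilates every polynomial multiple of $P$ of degree less than $n$.

Let $T$ denote multiplication by $P$. It is a contraction, and $(T^*g)_s=\sum_j\overline{P_j}\,g_{s+j}$. Therefore
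$$[g]:=\big(\|g\|^2-\|T^*g\|^2\big)^{1/2}$$
is a seminorm. It has the following three properties.

(a) If $\deg g<\tau$, then $\|\Pi g\|\le[g]$. Indeed, $q:=T^*g$ has degree less than $\tau$, so $Tq$ has degree less than $n$ and $\Pi Tq=0$. Hence
$$\|\Pi g\|^2\le\|g-Tq\|^2=\|g\|^2-2\|q\|^2+\|Tq\|^2\le[g]^2.$$

(b) We have $[\zeta g]\le[g]$, because $(T^*(\zeta g))_{s+1}=(T^*g)_s$ for all $s\ge0$.

(c) For $|z|<1$, the series $\psi_z(\zeta):=\sum_{s\ge0}\bar z^s\zeta^s$ satisfies $T^*\psi_z=\overline{P(z)}\psi_z$. Hence $[\psi_z]^2=(1-|P(z)|^2)/(1-|z|^2)$.

The first $\tau$ terms of $\psi_z$ form the polynomial $g_z=\psi_z-\bar z^\tau\zeta^\tau\psi_z$. By (a), (b), and (c),
$$\|\Pi g_z\|^2\le4\,\frac{1-|P(z)|^2}{1-|z|^2}\le\frac{8\min\{1,u(z)\}}{1-|z|^2}.$$

Now let $\varrho:=1-1/(2\tau)$. For $0\le j<\tau$, let $\theta_j:=2\pi j/\tau$ and $z_j:=\varrho e^{i\theta_j}$. The $\tau\times\tau$ matrix $G$ with columns $g_{z_j}/\sqrt\tau$ equals $\operatorname{diag}(\varrho^s)$ times a unitary matrix. Since $\varrho^\tau\ge1/2$, we have $\|G^{-1}\|\le2$. Let $V:=\Pi EG$, with columns $v_j$. Using $1-\varrho^2\ge1/(2\tau)$, we obtain
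$$\|\Pi E\|_*\le2\|V\|_*,\qquad\|v_j\|\le4\min\Big\{1,\sqrt{u(z_j)}\Big\}.\tag{7}$$

*Step 3: The boundary values of $u$.* Let $\mathcal J$ be the family of those component arcs of $\{\phi>1/4\}$ on which $\phi$ exceeds $3/4$ somewhere. By (5),
$$\sum_{J\in\mathcal J}|J|\le\frac{24\pi k}n<1.\tag{8}$$
We have $\phi=1/4$ at both ends of each such arc. Bernstein's inequality gives $|\phi'|\le n$, so $|J|\ge1/n$. Outside these arcs, $\phi\le3/4$, and hence
$$u(e^{i\theta})=-\tfrac12\ln(1-\phi(\theta))\le\phi(\theta).\tag{9}$$
On each arc, we claim that
$$\int_Ju(e^{i\theta})\,d\theta\le10\pi\,n|J|^2.\tag{10}$$

To see this, let $\alpha$ be an endpoint of $J$, and put $\eta:=e^{-|J|}$. Every zero $b$ of $P$ has $|b|\ge1$, so
$$|\eta e^{i\alpha}-b|^2-\eta|e^{i\alpha}-b|^2=(1-\eta)(|b|^2-\eta)\ge0.$$
Multiplying over the zeros gives $|P(\eta e^{i\alpha})|\ge\eta^{n/2}|P(e^{i\alpha})|$. Therefore
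$$u(\eta e^{i\alpha})\le\tfrac14+\tfrac12n|J|\le n|J|.$$
For $\theta\in J$, we have $|1-\eta e^{i(\alpha-\theta)}|\le2|J|$ and $1-\eta^2\ge\frac45|J|$. Thus $K_\eta(\alpha-\theta)\ge1/(5|J|)$. Since $u\ge0$, the claim (10) follows from (6).

*Step 4: Summing the columns.* Let $\operatorname{dist}$ denote distance on the circle. The identity $|1-\varrho e^{i\theta}|^2=(1-\varrho)^2+4\varrho\sin^2(\theta/2)$ shows that
$$K_\varrho(\theta)\lesssim\frac{\tau}{(1+\tau\operatorname{dist}(\theta,0))^2}.$$
Put $s_{j,J}:=\tau\operatorname{dist}(\theta_j,J)$. By (6), (9), and (10), we have $u(z_j)\lesssim U_j+\sum_JU_{j,J}$, where
$$U_j:=\frac1{2\pi}\int_0^{2\pi}K_\varrho(\theta_j-\theta)\phi(\theta)\,d\theta,\qquad U_{j,J}:=\frac{n\tau|J|^2}{(1+s_{j,J})^2}.$$
Separate the distant arcs from the nearby ones by setting
$$A_j^2:=U_j+\sum_{J:\,s_{j,J}>k}U_{j,J},\qquad B_j:=\sum_{J:\,s_{j,J}\le k}\min\big\{1,\sqrt{U_{j,J}}\big\}.$$
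The map $x\mapsto\min\{1,\sqrt x\}$ is subadditive, so (7) gives $\|v_j\|\lesssim A_j+B_j$.

Fix an arc $J$. At most $1+\tau|J|$ indices $j$ have $s_{j,J}=0$. For each integer $r\ge0$, at most two have $s_{j,J}\in(r,r+1]$. Also, $\sum_jK_\varrho(\theta_j-\theta)\lesssim\tau$ for every $\theta$. Combining these counts with (5) and (8) gives
$$\sum_jA_j^2\lesssim\frac{k\tau}n+\frac{n\tau}k\sum_J|J|^2\lesssim\frac{k\tau}n$$
and
$$\sum_jB_j\lesssim\sum_J\Big(\tau|J|+\sqrt{n\tau}\,|J|\ln(2k)\Big)\lesssim k\ln(2k)\sqrt{\frac\tau n}.$$

Finally, write each $v_j$ as $v_j'+v_j''$, where both parts are multiples of $v_j$, with $\|v_j'\|\lesssim A_j$ and $\|v_j''\|\lesssim B_j$. The matrix $V'$ with columns $v_j'$ has rank at most $k$, since its columns lie in the range of $\Pi$. Hence
$$\|V\|_*\le\sqrt k\,\|V'\|_F+\sum_j\|v_j''\|\lesssim k\ln(2k)\sqrt{\tau/n}.$$
Together with (7), this proves the lemma. ∎

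*Proof of Lemma 3.3.* We use the usual block decomposition of the nuclear norm, as in [16]. Let $X$ and $Y$ be complex symmetric matrices. Let $\Pi$ be an orthogonal projector with $\Pi X=X$, and put $\Pi_\perp:=I-\Pi$. For any square matrix $S$,
$$\Pi S\Pi^\top+\Pi_\perp S\Pi_\perp^\top=\tfrac12\big[S+(2\Pi-I)S(2\Pi-I)^\top\big].$$
The right side has nuclear norm at most $\|S\|_*$. The two terms on the left have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Taking $S=X+Y$ and using $\Pi X\Pi^\top=X$ gives
$$\|X+Y\|_*\ge\|X+\Pi Y\Pi^\top\|_*+\|\Pi_\perp Y\Pi_\perp^\top\|_*.$$
The first term is at least $\|X\|_*-\|\Pi Y\|_*$. For the second, note that $\Pi_\perp Y\Pi_\perp^\top=Y-\Pi Y-\Pi_\perp(\Pi Y)^\top$. Hence
$$\|X+Y\|_*-\|X\|_*\ge\|Y\|_*-3\|\Pi Y\|_*.\tag{11}$$

Now take $X=H(f)=\sum_lc_lx_n(\omega_l)x_n(\omega_l)^\top$ and $Y=H(h)$, and let $\Pi$ be as in Lemma 3.5. The nonzero columns of $H_t$ are the first $w_t$ or the last $w_t$ columns of the identity, in reverse order. Lemma 3.5 therefore gives $\|\Pi H_t\|_*\le\kappa\sqrt{w_t}$. Thus
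$$\|\Pi H(h)\|_*\le\sum_t|h(t)|\,\|\Pi H_t\|_*\le\kappa W\|h\|_w,$$
and the claim follows from (11). ∎

It remains to combine the two lemmas.

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $D=I$, the weights of Algorithm 1, and $\beta=\sqrt p$. Its hypotheses hold because $b_t=w_t$, because $a_t=0$ unless $w_t\ge1/p$, and because $\sum_t1/w_t\le2(1+\ln n)\le4L$.

By (4), the times with $a_t=0$ satisfy
$$\sum_{t:\,w_t<1/p}\sqrt{w_t}\,|h(t)|\le\|H(h)\|_*\sum_{t:\,w_t<1/p}w_t^{-1/2}\le\frac4{\sqrt p}\|H(h)\|_*.$$
Since $2\gamma\le1\le L$, it follows that, with probability at least $1-\delta$, every $h$ satisfies
$$\sum_t\xi_ta_t|h(t)|\ge2\gamma pW\|h\|_w-210\sqrt p\,L\,\|H(h)\|_*.\tag{12}$$

Fix this event and let $h:=g-f$. The triangle inequality gives
$$|g(t)-y(t)|-|f(t)-y(t)|\ge\begin{cases}|h(t)|-2|y(t)-f(t)|,&t\in\mathcal H,\\-|h(t)|,&t\in\Omega\setminus\mathcal H.\end{cases}\tag{13}$$
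This standard split into honest mass, adversarial mass, and twice the honest error appears in subgradient form in [17, Lemma 3.3]. Summing (13) with weights $a_t$, and then using (12) and Lemma 3.3, we get
$$F(g)-F(f)+2pW\varepsilon\ge(2\gamma p-3\lambda\kappa)W\|h\|_w+\big(\lambda-210\sqrt p\,L\big)\|H(h)\|_*.$$
By (2), the two coefficients in parentheses are at least $\gamma p$ and $\lambda/2$. This proves (3). ∎

### 3.2. Lower Bound

We hide a Chebyshev polynomial at one end of the window. This follows the uniform-sampling lower bound of [12], with the dependence on $\gamma$ made explicit.

*Proof of Statement 2 in Theorem 2.1.* First suppose that $M\ge1/16$, and let $s:=\lfloor1/(16p\gamma^2)\rfloor$. Then $1\le s\le N$ and $s/N\ge1/(32M)$. With $T_{k-1}$ the Chebyshev polynomial of degree $k-1$, put
$$Q(t):=T_{k-1}\Big(1+\frac{2(s-t)}N\Big),\qquad\Gamma:=\exp\Big(\frac{k-1}2\sqrt{\frac sN}\Big).$$
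We have $|Q(t)|\le1$ for $s\le t<N$. We also have $Q(t)\ge\Gamma/2$ for $t\le s/2$, because
$$T_{k-1}(1+x)\ge\tfrac12(1+\sqrt x)^{k-1}\ge\tfrac12e^{(k-1)\sqrt x/2}\quad\text{for }0\le x\le1.$$

The signal $Q\big((e^{i\omega t}-1)/(i\omega)\big)$ has frequencies $0,\omega,\dots,(k-1)\omega$, and it tends to $Q(t)$ as $\omega\to0$. So some $f_1\in\mathcal F_k$ is within $1/8$ of $Q/2$ on the whole window. It satisfies $|f_1(t)|\le1$ for $t\ge s$ and $|f_1(t)|\ge\Gamma/8$ for $t\le s/2$. Since $w_t=t+1$ for $t\le s/2$ and $W\le N^{3/2}$,
$$\|f_1\|_w\gtrsim(s/N)^{3/2}\,\Gamma\gtrsim M^{-3/2}\exp\Big(\frac{k-1}{12\sqrt M}\Big).\tag{14}$$

Let the true signal be either $f_0:=0$ or $f_1$. At times $t\ge s$, every sample reports $0$. At times $t<s$, honest samples report the true signal and adversarial samples report the other one. The honest noise is at most $1$ in both cases.

The Kullback–Leibler divergence between the two laws of the data is at most
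$$sp\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\,sp\gamma^2\le1.$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. No output is at distance less than $\|f_1\|_w/2$ from both signals. Under one of them, the error is therefore at least $\|f_1\|_w/2$ with probability at least $(1-1/\sqrt2)/2>1/7$. The claim follows from (14).

If $M<1/16$, use the same reporting rule with $s=N$, and let $f_1$ be an arbitrarily large constant. The divergence is at most $16M<1$, so the same argument applies. ∎

## 4. Beyond Random Outliers and Undamped Signals

We now relax each assumption in turn. Full recovery survives a nearly optimal budget of outliers at worst-case locations. For damped signals, full recovery is impossible, but the center of the window can still be estimated.

### 4.1. Outliers at Worst-Case Locations

Suppose that, after seeing the labels, the adversary also seizes a set $\mathcal B\subseteq\mathcal H$ of its choice. Let $\varepsilon'$ be defined like $\varepsilon$, with the sum restricted to $\mathcal H\setminus\mathcal B$.

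**Theorem 4.1.** *Assume (1), and run Algorithm 1 with $\lambda=\gamma p/(3\kappa)$. With probability at least $1-\delta$, we have $\|\hat f-f\|_w\le2\varepsilon'/\gamma$ for all $f\in\mathcal F_k$, all $y$, and all $\mathcal B$ such that*
$$\sum_{t\in\mathcal B}w_t^{-1/2}\le\frac{\gamma p\sqrt n}{12\,C_1k\ln(2k)}.\tag{15}$$

*Proof.* The chosen $\lambda$ satisfies (2). In the proof of Theorem 3.1, use the second line of (13) for $t\in\mathcal B$. This replaces $\varepsilon$ by $\varepsilon'$ and adds $2\sum_{t\in\mathcal B}a_t|h(t)|$ to the right side of (3). The right side of (15) equals $\lambda/4$. By (4), the added term is therefore at most $\frac\lambda2\|H(h)\|_*$, which the left side of (3) absorbs. ∎

In the middle half of the window, (15) permits on the order of $\gamma m/(k\ln 2k)$ additional outliers.

*Remark 4.2.* The budget is optimal up to the logarithm. The indicator of a residue class modulo $k$ lies in $\mathcal F_k$, and some class has $\sum w_t^{-1/2}\le4\sqrt n/k$. Let $\rho_t\equiv1/2-\gamma$, and let the adversary seize each honest time in that class with probability $\gamma/(1/2+\gamma)$. The indicator and the zero signal can then produce identically distributed data, with $\varepsilon'=0$. The left side of (15) has expectation at most $4\gamma p\sqrt n/k$.

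### 4.2. Partial Recovery for General Linear Systems

Replace $\mathcal A_1$ by the following condition, in which the bound $B$ is known.

$\mathcal A_1'$. ***Low-order signal***: $\operatorname{rank}H(f)\le k$ and $\|f\|_\infty\le B$.

The rank condition holds for the output $f(t)=c^\top A^tb$ of any linear system of order $k$. It also holds for an impulse at $t=0$, which affects only one sample. The ends of the window therefore cannot be recovered reliably, and we taper them.

Fix $\Lambda\in[1,n]$. Let $D$ have diagonal entries $d_r:=e^{-\Lambda|r-(n-1)/2|/n}$, and put
$$\tilde a_t:=e^{-\Lambda|t-n+1|/n}\,\mathbf 1\{|t-n+1|\le n/2\},\qquad\tilde\lambda:=\frac{1230\,\Lambda L\sqrt m}{n}.$$
Let $\tilde f$ minimize $\sum_{t\in\Omega}\tilde a_t|g(t)-y(t)|+\tilde\lambda\|DH(g)D\|_*$ subject to $\|g\|_\infty\le B$.

**Theorem 4.3.** *Suppose that $m\ge(7380\,k\Lambda L/\gamma)^2$. With probability at least $1-\delta$, for all $f$ satisfying $\mathcal A_1'$ and all $y$,*
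$$\sum_t\tilde a_t|\tilde f(t)-f(t)|\le\frac2{\gamma p}\sum_{t\in\mathcal H}\tilde a_t|y(t)-f(t)|+2NBe^{-\Lambda/2}.$$

*Proof.* For $r+s=t$, we have
$$d_rd_s=\exp\Big(-\frac\Lambda n\max\{|t-n+1|,|r-s|\}\Big).$$
If $\tilde a_t>0$, then $w_t\ge n/2$, so at least $n/(2\Lambda)$ such pairs have $|r-s|\le n/\Lambda$. Each of them has $d_rd_s\ge\tilde a_t/e$. Hence $\tilde a_t/b_t\le6\Lambda/n$. Lemma 3.2 therefore applies with $\beta=6\Lambda\sqrt m/n$, and $205\beta L=\tilde\lambda$.

Let $h:=\tilde f-f$. Apply (11) with $X=DH(f)D$ and $Y=DH(h)D$, where $\Pi$ projects onto the range of $X$. Since $\Pi$ has rank at most $k$,
$$\|\Pi Y\|_*\le k\sum_t|h(t)|\,\|DH_tD\|\le k\sum_t\tilde a_t|h(t)|+2kNBe^{-\Lambda/2}.$$
Combining this with (13), Lemma 3.2, and the optimality of $\tilde f$ gives
$$(2\gamma p-3\tilde\lambda k)\sum_t\tilde a_t|h(t)|\le2\sum_{t\in\mathcal H}\tilde a_t|y(t)-f(t)|+6\tilde\lambda kNBe^{-\Lambda/2}.$$
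The hypothesis on $m$ and the bound $pn\ge m/2$ give $3\tilde\lambda k\le\gamma p$. Dividing by $\gamma p$ completes the proof. ∎

The weights $\tilde a_t$ are at least $1/e$ within distance $n/\Lambda$ of the center. With exact honest samples, accuracy $\eta$ on that block thus requires only $\Lambda=O(\ln(NB/\eta))$.

## 5. Conclusions and Future Directions

Stably learning $k$ arbitrary sinusoids from uniform random samples at outlier rate $1/2-\gamma$ takes $\widetilde\Theta(k^2/\gamma^2)$ samples, and a convex program attains this bound. Under honest noise, our guarantee is in a weighted mean absolute error, and the output need not itself be $k$-sparse. A sparse output or a root-mean-square guarantee at the same sample size remains open. It would also be useful to know whether nonuniform sampling lets an efficient algorithm go below $k^2$ samples, as it does for polynomials.
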